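# Which physical parameters can a neural network hide? Generic local identifiability of generalized constraint models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized constraint neural network (GCNN) couples a partially known physical law with a neural network. Yang, Hu and Cournède found that Gaussian units absorb a damping coefficient, whereas a single sigmoid unit does not. We classify this phenomenon for all activations analytic on the real line. We consider static models in which an analytic law with $k$ parameters prepares the inputs and processes the $n$ outputs of a fully connected network of any depth, with at least $2k+3n$ units per hidden layer. Under two nondegeneracy conditions on the law, and for generic weights, the Fisher information is singular only along physical changes that act affinely on the network's inputs and outputs, unless the activation solves Pearson's differential equation with a polynomial right-hand side. Every such activation is an exception for some law and parameter value. We determine the smaller sets of exceptions for deep networks and for several independent inputs. For scalar models with one physical parameter, and activations other than a polynomial plus an exponential, we also list all laws that can be absorbed.

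*Keywords:* Identifiability; Parameter redundancy; Hybrid neural network; Activation function; Pearson equation

## 1. Introduction

A hybrid model is often fitted in order to learn a physical constant. Its neural part should supply what the physical law omits, but it may also imitate a change in that constant. No amount of data can then recover the true value.

Yang, Hu and Cournède [1] studied this problem for GCNN models [2], with the central example

$$y=e^{-\alpha x}\sum_j w_j\,\sigma(a_jx+b_j).\tag{1}$$

They showed that the model is parameter redundant for Gaussian $\sigma$. For sigmoidal $\sigma$ they verified by computer algebra that one term is not redundant. They suggested changing the activation as a remedy. Three questions follow.

- *Choice of activation.* Which activations can hide a physical parameter?
- *Choice of law.* Which laws can be hidden, when the two parts may be added, multiplied or composed?
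- *Repair.* How many constraints restore identifiability, in particular with several inputs and outputs? Both the constraint question and the multivariate extension were left for future work in [1].

We answer these questions for local identifiability at generic weights, with analytic laws and activations, under the conditions of Section 2.

One ambiguity is unavoidable, since a network can undo an affine change of its inputs or outputs. Theorem 1 shows that above an explicit width there is no other, apart from an exact list of exceptional activations. All of them solve the equation that defines Pearson's frequency curves [3], with a polynomial right-hand side allowed. The sigmoid, tanh, softplus, SiLU and GELU are not exceptional. For these, identifiability is decided by a linear test on the physical law alone. Theorem 2 lists the laws that can be hidden in scalar models.

Section 2 specifies the models. Section 3 gives definitions and reviews earlier results. Section 4 classifies the activations, Section 5 classifies the hidden laws, and Section 6 concludes.

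## 2. Generalized constraint models

We study

$$f(x;\alpha,\theta)=G\big(x,\alpha,h_\theta(\Psi(x,\alpha))\big).\tag{2}$$

The input $x$ and the physical parameter $\alpha$ range over connected open subsets of $\mathbb R^s$ and $\mathbb R^k$. The *physical part* consists of real-analytic maps $\Psi(x,\alpha)\in\mathbb R^d$ and $G(x,\alpha,u)\in\mathbb R^r$, where $u\in\mathbb R^n$. The network has $L\ge1$ hidden layers, of widths $m_1,\dots,m_L$:

$$u^0=\Psi,\qquad u^l=\sigma(W^lu^{l-1}+b^l),\qquad h=Wu^L+c.$$

The output bias $c$ is either free or, as in (1), absent. The vector $\theta$ collects all weights and biases. The activation $\sigma$ is analytic on $\mathbb R$.

We fix $\alpha$ and assume throughout:

- **(A1)** The functions $1,\Psi_1,\dots,\Psi_d$ of $x$ are linearly independent.
- **(A2)** The Jacobian $G_u(x,\alpha,0)$ has rank $n$ for some $x$.

Thus no network input is superfluous, and every network output affects the model to first order.

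## 3. Identifiability: definitions and earlier results

*Generic* means outside the zero set of a nonzero analytic function. Generic conditions hold on an open dense set of full measure.

**Definition 1 (Null space).** Let $N(\theta)$ be the space of pairs $(v,\delta\theta)$ such that $f_\alpha v+f_\theta\,\delta\theta=0$ for all $x$.

With isotropic Gaussian noise and a positive input density on a compact box, $N(\theta)$ is the kernel of the Fisher information matrix. It governs local identifiability and parameter redundancy [1,4,5].

**Definition 2 (Gauge direction).** A vector $v\in\mathbb R^k$ is a *gauge direction* if

$$\Psi_\alpha v=P\Psi+P_0,\qquad G_\alpha v=G_u\,(Qu+Q_0)\tag{3}$$

identically in $(x,u)$, for constant matrices $P,Q$ and vectors $P_0,Q_0$. We require $Q_0=0$ if there is no output bias. These directions form a space $\Gamma$.

A gauge direction is *compensated* by

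$$\delta W^1=-W^1P,\quad \delta b^1=-W^1P_0,\quad \delta W=-QW,\quad \delta c=-Qc-Q_0.$$

Hence $\dim N(\theta)\ge\dim\Gamma$. We call the model *rigid* at $\alpha$ if equality holds for generic $\theta$.

**Definition 3 (Exceptional activations).** An activation is:

- *degenerate* if it is a polynomial plus $\kappa e^{\gamma t}$, with $\kappa=0$ allowed;
- of *arctangent type* if, after a substitution $\sigma(t)\mapsto\kappa\sigma(at+b)$ with $\kappa a\ne0$, it is a constant plus $\arctan t$, or a constant plus $e^{q\arctan t}$ with $q\ne0$;
- of *Pearson type* if there are polynomials $A,B,C$ with

$$A\sigma'+B\sigma=C,\qquad \deg A\le2,\quad\deg B\le1,\quad(A,B)\ne(0,0).\tag{4}$$

The third class contains the first two.

**Remark 1.** Finitely many functions are linearly independent exactly when some determinant of their point values is nonzero. We use two consequences repeatedly. Independence of a pointwise limit implies independence near the limit. A family depending analytically on a parameter in a connected open set attains its maximal rank generically. In particular, one good $\theta$ proves rigidity.

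Earlier results fall into three groups.

(i) Rank criteria [1,4,5], reviewed in [6], and symmetry methods [7] examine one given model. They need a new calculation for each law and architecture.

(ii) Much is known about networks without a physical part, especially tanh networks [8–11] and networks with generic activations [12,13]. Grohs and Trödler [14] characterize the parameters at which a deep tanh network has full rank. The independence lemma of Bioli et al. [15] allows polynomial coefficients and so applies to (1) with tanh units. These works do not treat arbitrary laws or classify the activations that absorb them.

(iii) If the network is replaced by an arbitrary function, confounding with physical parameters is widespread [16–18]. This motivates special training methods [19]. That setting cannot distinguish between activations.

Our proofs borrow the Wronskian viewpoint of [1] and Lie's method of infinitesimal generators [20]. Adding one neuron at a time is modeled on tangent-space arguments for secant varieties, which go back to Terracini [21].

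## 4. A classification of activations

**Theorem 1.** *Let $\sigma$ be nondegenerate, and let every hidden layer have at least $2k+3n$ units. Under (A1) and (A2), model (2) is rigid in each of the following cases:*

1. *$\sigma$ is not of Pearson type;*
2. *$d\ge3$, or $d=2$ and $\Psi_x$ has rank two somewhere;*
3. *$L\ge2$ and $\sigma$ is not of arctangent type.*

*No excluded activation can be admitted. In each situation below, there are a fixed physical part and a value of $\alpha$ at which rigidity fails for arbitrarily wide networks:*

- *$\sigma$ is degenerate, with any $L$ and $d$;*
- *$\sigma$ is of Pearson type, with $L=d=1$;*
- *$\sigma$ is of arctangent type, with $d=1$ and any $L$.*

The proof first magnifies a neighborhood of one input. This turns the physical law into polynomials while preserving the activation. It then shows that each added neuron removes an unwanted null direction, if one remains.

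**Lemma 1.** *Let $\sigma$ be nondegenerate.*

*(a) If $\gamma\sigma+(\gamma_0+\gamma_1t)\sigma'$ is a polynomial, then $\gamma=\gamma_0=\gamma_1=0$.*

*(b) $A\sigma'+\gamma\sigma$ is constant for some $\gamma$ and some $A$ of degree two if and only if $\sigma$ is of arctangent type.*

**Proof.** (a) If $\gamma_1\ne0$, expand at $-\gamma_0/\gamma_1$. The Taylor coefficients satisfy $(\gamma+j\gamma_1)\sigma_j=0$ for large $j$, so $\sigma$ is a polynomial. If $\gamma_1=0$, a nontrivial equation has constant coefficients, and its solutions are degenerate.

(b) Differentiation gives $\sigma''/\sigma'=-(A'+\gamma)/A$, whose residues sum to $-2$. A real pole is a zero of $\sigma'$ and has positive residue. Hence $A$ has nonreal roots, and we may normalize it to $1+t^2$. Then $\sigma'$ is a multiple of $e^{q\arctan t}/(1+t^2)$, and we integrate. The converse is immediate. □

For the next two lemmas, $x$ lies in an open box. Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be analytic, with $1,\Phi_1,\dots,\Phi_d$ linearly independent, and denote the span of these functions by $\mathcal A$. For $z=a\cdot\Phi+b\in\mathcal A$, put

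$$V(z)=\mathbb R\,\sigma(z)+\mathcal A\,\sigma'(z).$$

Call $V(z)$ *free over* a space $U$ if $\sigma(z),\sigma'(z),\Phi_1\sigma'(z),\dots,\Phi_d\sigma'(z)$ are independent modulo $U$.

**Lemma 2 (One neuron).** *Let $\sigma$ be nondegenerate and $U$ a finite-dimensional space of analytic functions.*

*(a) $V(z)$ is free over $U$ for generic $z$.*

*(b) Let $\ell$ and $\eta=(\eta_1,\dots,\eta_d)$ be analytic, with $\ell$ nonconstant or $\eta\notin\mathcal A^d$. Suppose that*

$$Y(z):=\ell\,\sigma(z)+(a\cdot\eta)\,\sigma'(z)\in U+V(z)$$

*for a nonempty open set of $z$. Then $\sigma$ is of Pearson type, $d\le2$, and $\Phi_x$ has rank at most one everywhere. If $\ell$ is constant and $U=\mathbb R$, then $\sigma$ is of arctangent type. If $\eta=0$, then (4) holds with $\deg A\le1$ and $\deg B=1$.*

**Proof.** *Step 1: restriction to a curve.* Choose finitely many points at which evaluation is injective on the span of $U$, $\mathcal A$, $\ell$ and the $\eta_i$. A box is analytically diffeomorphic to $\mathbb R^s$, so polynomial interpolation gives an analytic curve through these points. In Steps 2–4 we restrict to this curve and call its parameter $x$.

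*Step 2: magnification.* Independent analytic functions have a Wronskian that is not identically zero. Place the origin where the Wronskian of $\mathcal A$ is nonzero. Then $\mathcal A$ has a basis

$$\varphi_j=x^j+O(x^{d+1}),\qquad 0\le j\le d,$$

with $\varphi_0=1$. Let $\pi(t)=\sum_j\pi_jt^j$ be monic of degree $d$, with $d$ distinct real roots and no zero coefficient. Such monic polynomials form a nonempty open set. Put

$$z_\varepsilon=\sum_j\pi_j\varepsilon^{-j}\varphi_j,\qquad x=\varepsilon t.$$

As $\varepsilon\to0$, $z_\varepsilon\to\pi(t)$ for every real $t$. After rescaling, the generators $\sigma(z_\varepsilon)$ and $\varphi_j\sigma'(z_\varepsilon)$ tend to $\sigma(\pi)$ and $t^j\sigma'(\pi)$. A basis of $U$ with distinct orders of vanishing tends, after rescaling, to distinct monomials.

*Step 3: separation.* Suppose that

$$\tilde A(t)\,\sigma'(\pi(t))+\tilde B(t)\,\sigma(\pi(t))=\tilde C(t)\tag{5}$$

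for polynomials $\tilde A,\tilde B,\tilde C$. There is a unique expansion $\tilde A=\sum_{i<d}t^iA_i(\pi)$, and $i+d\deg A_i\le\deg\tilde A$. Expand $\tilde B$ and $\tilde C$ likewise. For $\tau$ near zero, $\pi(t)=\tau$ has $d$ distinct real solutions. Their Vandermonde matrix is invertible, so

$$A_i\sigma'+B_i\sigma=C_i\qquad(0\le i<d)\tag{6}$$

near zero, and hence everywhere.

If $\tilde B$ is constant and $\deg\tilde A\le d$, Lemma 1(a) gives $\tilde A=\tilde B=0$. So the limit functions of Step 2 are independent. Remark 1 proves (a).

*Step 4: the limit of $Y$.* Under (b), a basis of $U$, the generators of $V(z)$ and $Y(z)$ are dependent for every $z$, by analyticity.

We impose two further conditions on the origin. If $\ell$ is nonconstant, we require $\ell'(0)\ne0$. If $\eta\notin\mathcal A^d$, we require the Wronskian of $\mathcal A+\mathbb R\eta_i$ to be nonzero there, for one $\eta_i\notin\mathcal A$.

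Let $Dz$ be $a\cdot\eta$ minus the element of $\mathcal A$ with the same Taylor polynomial of degree $d$. The map $D$ is linear, $D1=0$, and

$$Y(z)\equiv(\ell-\ell(0))\sigma(z)+(Dz)\sigma'(z)\pmod{V(z)}.$$

Write $D\varphi_j=\sum_i\beta_{j,i}x^i$, so that $\beta_{j,i}=0$ for $i\le d$. If $\eta\notin\mathcal A^d$, the Wronskian condition gives $\beta_{j,d+1}\ne0$ for some $j\ge1$.

Set $\nu=1$ if $\ell$ is nonconstant. Otherwise let $\nu$ be the least integer for which some $\beta_{j,j+\nu}\ne0$. In both cases $1\le\nu\le d$. At $z=z_\varepsilon$ and $x=\varepsilon t$, the expression above, divided by $\varepsilon^\nu$, tends to

$$\ell'(0)\,t\,\sigma(\pi)+\zeta(t)\,\sigma'(\pi),\qquad \zeta(t)=\sum_{j=1}^d\pi_j\beta_{j,j+\nu}\,t^{j+\nu}.$$

The monomials of $\zeta$ have degrees between $d+1$ and $2d$, and $\zeta\ne0$ if $\ell$ is constant. Dependence passes to the limit. By Step 3, we obtain (5) with

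$$\tilde A=\zeta+\lambda,\quad\deg\lambda\le d,\qquad\tilde B=\ell'(0)t+\gamma.$$

Moreover, $\tilde C$ is constant if $U=\mathbb R$.

For $d=1$ this is (4), after a translation. The last two assertions of (b) follow, using Lemma 1(b).

Let $d\ge2$. For $i\ge1$ we have $\deg A_i\le1$ and $B_i$ constant, with $B_1=\ell'(0)$. By (6) and Lemma 1(a), all of these vanish. Thus $\ell$ is constant, $\eta\ne0$, and

$$\zeta+\lambda=A_0(\pi),\qquad\deg A_0=2.$$

The equation $A_0\sigma'+\gamma\sigma=C_0$ shows that $\sigma$ is of Pearson type, and of arctangent type if $U=\mathbb R$.

Comparing leading terms gives $\nu=d$, and the leading coefficient of $A_0$ is $\beta_{d,2d}\ne0$. If $d\ge3$, then $2d-2>d$, and the coefficient of $t^{2d-2}$ gives

$$\pi_{d-2}\,\beta_{d-2,2d-2}=\beta_{d,2d}\,(2\pi_{d-2}+\pi_{d-1}^2).$$

This cannot hold on an open set of $\pi$. Hence $d\le2$.

*Step 5: two independent features.* Return to the box, and suppose that $d=2$ and $\Phi_x$ has rank two somewhere. By Step 4, $\ell$ is constant and $\eta\notin\mathcal A^2$. Use local coordinates $(\Phi_1,\Phi_2,x')$, centered at a point chosen as follows.

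If $\eta$ depends on $x'$, choose a point where $\eta_{x'}\ne0$. Otherwise choose one where its Hessian is nonzero. Modulo $\mathcal A^2$, the leading Taylor term $\eta^0\ne0$ is then linear in $x'$, or quadratic in $\Phi$, respectively.

For $e\in\mathbb R^2\setminus\{0\}$, put $x=\varepsilon t$ and $z=e\cdot(t_1,t_2)$. Choose a basis of $U$ whose lowest homogeneous Taylor terms are independent. Lemma 1(a), applied on lines, shows that $\sigma(z),\sigma'(z),t_1\sigma'(z),t_2\sigma'(z)$ are independent modulo polynomials. Passing to the limit therefore shows that

$$(e\cdot\eta^0+\lambda)\,\sigma'(z)+\gamma\,\sigma(z)$$

is a polynomial, for some $\gamma$ and some $\lambda$ affine in $(t_1,t_2)$. Differentiate along any direction $y$ in which $z$ is constant. Lemma 1(a) gives $\partial_y(e\cdot\eta^0+\lambda)=0$.

In the linear case this forces $e\cdot\eta^0=0$ for all $e$. In the quadratic case, the Hessian $H$ of $\eta^0$ satisfies $e\cdot H(t,y)=0$ whenever $e\cdot y=0$. So $H(t,y)$ is a multiple of $y$ and, by symmetry, of $t$. It vanishes on independent pairs, hence identically. Both cases contradict $\eta^0\ne0$. □

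Repeated use of (a) shows that $V(z_1),\dots,V(z_m)$ are generically *jointly free* over any fixed $U$, meaning that all their generators together are independent modulo $U$.

We now treat a whole layer,

$$h=c+\sum_{j=1}^m w_j\sigma(z_j),\qquad w_j\in\mathbb R^n,\quad z_j=a_j\cdot\Phi+b_j.$$

Assume that the box is bounded and all data are analytic near its closure. Regard $\mathbb R^n$ as a subspace of $\mathbb R^r$.

Let $\omega$ range over a finite-dimensional space $Z$. Let $\eta_\omega(x)\in\mathbb R^d$ and $\xi_\omega(x,u)\in\mathbb R^r$ be linear in $\omega$ and analytic for $|u|<\rho$. Suppose that the $\xi_\omega$ span a space of dimension at most $k$. On the connected open set of layers with $\sup|h|<\rho$, consider

$$\xi_\omega(x,h)+\delta c+\sum_j\big[\delta w_j\,\sigma(z_j)+w_j\,(a_j\cdot\eta_\omega+\delta z_j)\,\sigma'(z_j)\big]=0.\tag{7}$$

The unknowns are $\omega$, $\delta c$ (if there is a bias), $\delta w_j$, and $\delta z_j\in\mathcal A$. Let $\mu_m$ be the least dimension of the solution space at width $m$.

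Call $\omega$ *affine* if $\eta_\omega\in\mathcal A^d$ and $\xi_\omega=Qu+Q_0$ takes values in $\mathbb R^n$, with $Q_0=0$ if there is no bias.

**Lemma 3 (One layer).** *Let $\sigma$ be nondegenerate. Suppose that $\sigma$ is not of Pearson type, or $d\ge3$, or $\Phi_x$ has rank two somewhere. If $m\ge k+n+\mu_1$, then for a generic layer every solution of (7) has affine $\omega$.*

The bound does not involve $\dim Z$. This will let $Z$ contain all the weights of the lower layers.

**Proof.** Put $\Lambda_\omega(x)=\partial_u\xi_\omega(x,h(x))$.

*Step 1.* We claim that for $m\ge k+n$ and a generic layer, a solution with $\eta_\omega\in\mathcal A^d$ and $\Lambda_\omega$ constant has affine $\omega$.

By dimension, there are $k+1$ points $(x_i,u_i)$ such that any $\partial_u\xi_\omega$ with equal values at these points is constant. Generic points have this property. Fix $x_i$ with distinct $\Phi(x_i)$ for which it holds for generic $u_i$.

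The matrix $(\sigma(z_j(x_i)))$ has rank $k+1$ for generic $z_j$, by the usual interpolation argument [22]. Indeed, suppose that $\sum_i\gamma_i\sigma(z(x_i))=0$ for all $z$. Take $z=\tau\,a\cdot\Phi+b$, with the numbers $t_i=a\cdot\Phi(x_i)$ distinct. Differentiating at $\tau=0$ gives $\sigma^{(j)}(b)\sum_i\gamma_it_i^j=0$ for all $j$ and $b$. Hence all $\gamma_i$ vanish.

Small output weights can therefore give $(h(x_i))_i$ any small value. It follows that, for a generic layer, constancy of $\Lambda_\omega$ implies $\xi_\omega=Qu+\xi_\omega(x,0)$, with $Q$ a constant $r\times n$ matrix.

The $V(z_j)$ are generically jointly free over the span of $1$ and the components of all $\xi_\omega(x,0)$. So (7) gives

$$\xi_\omega(x,0)+Qc+\delta c=0,\qquad Qw_j+\delta w_j=0.$$

Generic $w_j$ span $\mathbb R^n$, which proves the claim.

*Step 2.* Fix a generic layer of width $m$. View the left side of (7) as a linear map of the unknowns, and let $U$ be the span of the scalar components of its values. Choose $z$ with $V(z)$ free over $U$, and add the neuron $\varepsilon e_j\sigma(z)$, where $e_j$ is a coordinate vector of $\mathbb R^n$.

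There are $n+d+1$ new unknowns. The new image contains $\mathbb R^n\sigma(z)$ and $e_j\mathcal A\sigma'(z)$. It also contains functions tending to each old value as $\varepsilon\to0$. For small $\varepsilon\ne0$ the rank thus rises by at least $n+d+1$, so $\mu_{m+1}\le\mu_m$.

Suppose now that $m\ge k+n$ and some old solution has nonaffine $\omega$. The value of the new map at that solution, divided by $\varepsilon$, tends to

$$\Lambda_\omega e_j\,\sigma(z)+e_j\,(a\cdot\eta_\omega)\,\sigma'(z).$$

By Step 1, either $\eta_\omega\notin\mathcal A^d$ or $\Lambda_\omega$ is nonconstant. For a suitable $j$, one component of this vector is therefore a function $Y(z)$ as in Lemma 2(b). Our hypotheses let us choose $z$ so that also $Y(z)\notin U+V(z)$. The rank then rises by one more, so $\mu_{m+1}<\mu_m$.

*Step 3.* Every affine $\omega$ extends to a solution. For generic layers, joint freeness shows that a solution with $\omega=0$ is zero. Thus $\mu_m$ is at least the dimension of the space of affine $\omega$, with equality exactly when the conclusion holds. From width $k+n$ on, $\mu_m$ decreases strictly until equality is reached. This takes at most $\mu_1$ steps. □

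**Proof of Theorem 1.** By analyticity we may restrict $x$ to a small box. By (A2), constant columns complete $G_u$ to an invertible matrix $M(x,u)$ for $|u|<\rho$. Put $\xi_v=M^{-1}G_\alpha v$.

Let $Z_l$ be the space of variations of $\alpha$ and of the first $l$ hidden layers. Each induces a variation $\delta u^l$, with $\delta u^0=\Psi_\alpha v$. When $\sup|h|<\rho$, the equation defining $N(\theta)$ is (7) with

$$\Phi=u^{L-1},\qquad Z=Z_{L-1},\qquad\eta_\omega=\delta u^{L-1},\qquad\xi_\omega=\xi_v.$$

Let $\mathcal A_l$ be the span of $1$ and the components of $u^l$. Call a variation *flat at level $l$* if the components of $\delta u^l$ lie in $\mathcal A_l$. We choose the layers $l=1,\dots,L-1$ successively, each from an open dense set, with the following properties.

- **(P1)** The spaces $V(z_j)$ of layer $l$ are jointly free over $\mathbb R$.
- **(P2)** A variation that is flat at level $l$ is flat at level $l-1$.
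- **(P3)** There is a nonconstant readout $w\cdot u^l+c$ whose derivatives with respect to $w$, $c$ and all parameters of the first $l$ layers are independent.

Property (P1) makes $1$ and the components of $u^l$ independent, so $u^l$ can serve as $\Phi$. Property (P3) holds for $l=0$ by (A1).

Property (P1) also has this consequence:

$$v=0\text{ and flatness at levels }1,\dots,l\ \Longrightarrow\ \text{the variation in }Z_l\text{ is zero}.\tag{8}$$

Indeed, if $\delta u^{i-1}=0$, then $\delta u^i_j=\delta z_j\,\sigma'(z_j)$ with $\delta z_j\in\mathcal A_{i-1}$. This lies in $\mathcal A_i$ only if $\delta z_j=0$. Induction on $i$ gives (8).

*The first layer, when $L\ge2$.* Lemma 2(a) gives (P1) and (P3). For (P2), let

$$S=\{\Psi_\alpha v:v\in\mathbb R^k\},\qquad S(z)=\{\eta\in S:(a\cdot\eta)\sigma'(z)\in\mathbb R+V(z)\}.$$

For generic weights and each $j$, the $V(z_i)$ with $i\ne j$ are jointly free over $\mathbb R+V(z_j)+(a_j\cdot S)\sigma'(z_j)$. Flatness at level one therefore implies

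$$\Psi_\alpha v\in S(z_j)\quad\text{for every }j.\tag{9}$$

In each of cases 1–3, Lemma 2(b) with $\ell=0$ and $U=\mathbb R$ shows that a given $\eta\notin\mathcal A_0^d$ lies outside $S(z)$ for generic $z$. Each new generic neuron thus lowers the dimension of $\bigcap_jS(z_j)$ until this space lies in $\mathcal A_0^d$. Since $\dim S\le k\le m_1$, (P2) follows.

*A bound on $\mu_1$.* Assume (P3) at level $l-1$, and consider (7) with $\Phi=u^{l-1}$ and $Z=Z_{l-1}$. Take one neuron whose preactivation is the readout in (P3), with a small output weight $w_1\ne0$. A solution with $v=0$, $\delta w_1=0$ and $\delta c=0$ leaves that readout unchanged to first order, so it is zero. Hence

$$\mu_1\le k+2n.$$

The width required by Lemma 3 is therefore at most $2k+3n$.

*The layers $2\le l<L$.* Attach an auxiliary scalar readout with bias to layer $l$, and apply Lemma 3 with $\xi=0$. The lemma applies because $m_{l-1}\ge3$ and $m_l\ge2k+3$. For generic weights, (P1) holds and every solution of (7) is flat at level $l-1$.

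A variation that is flat at level $l$ can be cancelled by varying the readout, and so extends to a solution. This proves (P2). A solution with $v=0$ is flat at levels $l-1,\dots,1$. It vanishes by (8) and joint freeness in layer $l$. This proves (P3).

*The last layer.* Apply Lemma 3 with the true $\xi_v$. If $L\ge2$, it applies because $m_{L-1}\ge3$. If $L=1$, it applies by case 1 or 2. We obtain a $\theta$ at which every null vector has affine $\xi_v$ and is flat at level $L-1$. By (P2) it is flat at level zero, so $v\in\Gamma$.

Subtracting the compensated gauge direction leaves a null vector with $v=0$. This vanishes by (8) and joint freeness in the last layer. Thus $\dim N(\theta)=\dim\Gamma$, and Remark 1 gives rigidity.

*The exceptions.* Take $n=r=1$.

If $\sigma$ is degenerate, some $\sigma'-\gamma\sigma$ is a polynomial. Each last-layer neuron then has a nonzero variation whose effect is a polynomial of bounded degree in $u^{L-1}$. When $m_L$ exceeds the dimension of the space of such polynomials, there is a nonzero null vector with $v=0$.

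Next let $\sigma$ be nondegenerate and satisfy (4). Let $v_1$ and $v_2$ be the coefficients of $t^2$ in $A$ and of $t$ in $B$. By Lemma 1(a), they are not both zero. Substitute $z=ax+b$ in (4) and divide by $a$:

$$v_1x^2\,\partial_x\sigma(z)+v_2x\,\sigma(z)\in V(z)+\mathbb R\,C(z).\tag{10}$$

At $\alpha=0$, consider

$$\Psi=x+\alpha_1x^2,\qquad G=e^{\alpha_2x}u+\sum_{0\le i\le\deg C}\alpha_{i+3}x^i.$$

By (10), $(v_1,v_2)$ extends to a null vector for generic weights at every width. It is not a gauge direction.

Finally let $\sigma$ be of arctangent type. Then (10) holds with $v_1=1$, $v_2=0$ and $C$ constant. Take $G=u$ and $\Psi=x/(1-\alpha x)$, so that $\Psi_\alpha=\Psi^2$, and include an output bias. The change in each first-layer neuron lies in $\mathbb R+V(z)$. It is cancelled by that neuron's weights and the next layer's biases, at any depth. □

**Corollary 1 (Number of constraints).** *Suppose that the rigidity hypotheses of Theorem 1 hold at some $\alpha$, and let $g$ be the generic value of $\dim\Gamma$. Near a generic $(\alpha,\theta)$, the parameters giving the same function form a $g$-dimensional manifold. Fixing $g$ suitable components of $\alpha$ makes the model locally identifiable. With fewer than $g$ regular constraints, the Fisher matrix remains singular.*

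**Proof.** The hypotheses hold for generic $\alpha$, by Remark 1. Choose finitely many inputs at which the Jacobian attains its generic rank. Near the given point its kernel is $N(\theta)$, of dimension $g$. By the constant rank theorem, the local fibers are $g$-dimensional manifolds. Their tangent spaces are the null spaces, so the whole function is constant along them.

The space $N(\theta)$ projects isomorphically onto $\Gamma$. Hence some $g$ components of $\alpha$ are coordinates on a fiber. Fewer than $g$ linear conditions leave a nonzero null vector. □

**Example 1 (Common activations).** A solution of (4) is rational or continues analytically along every path avoiding the zeros of $A$. The sigmoid, tanh, SiLU and the derivative of softplus have infinitely many complex poles. These four activations are therefore not of Pearson type.

For GELU, $\sigma=tF$ with $F$ the normal distribution function, and (4) reads $(A+tB)F+tAF'=C$. Letting $t\to-\infty$ gives $C=0$. Letting $t\to+\infty$ then gives $A+tB=0$, so $A=B=0$. Case 1 of Theorem 1 thus covers all five.

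**Example 2.** Consider $y=\alpha_1e^{-\alpha_2x}h(\alpha_3x^{\alpha_4})$ for $x>0$, with $\alpha_1\alpha_3\alpha_4\ne0$. Equation (3) reduces to $v_2=v_4=0$. For the activations of Example 1, at any depth and with widths at least 11, $\alpha_2$ and $\alpha_4$ are generically locally identifiable. Fixing $\alpha_1$ and $\alpha_3$ removes all redundancy.

**Remark 2.** Three restrictions in Theorem 1 are needed.

- *The width must grow linearly with $k$.* The activation $1/(1+t^4)$ is not of Pearson type, as its four poles show. A shallow network of width $m$ is a quotient of polynomials of degree at most $4m$. Take $G=e^{p_1(x)}u+p_2(x)$, whose $8m+2$ parameters are the coefficients of two polynomials of degree at most $4m$. Clearing the denominator of $h$ gives a nongauge null direction at $\alpha=0$.
- *The rank condition for $d=2$ cannot be dropped.* Take $\sigma=\arctan$, an output bias, $G=u$, and $\Psi=(x+2\alpha x^3,\;x^2+\alpha x^4)$. At $\alpha=0$ we have $a\cdot\Psi_\alpha\equiv(1+z^2)/a_2$ modulo $\mathcal A$, so the change is absorbed.
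- *The conclusion is local.* In $\alpha_1\sigma(\alpha_2x+\alpha_3)+h(x)$ with $L=1$, the physical term can be exchanged with a neuron, although generically $\Gamma=0$.

## 5. Hidden laws in scalar models

Let $s=d=n=r=k=1$. We use $\Psi$ as a local coordinate, again written $x$. The physical parameter acts through the pair

$$\eta(x)=\Psi_\alpha,\qquad\xi(x,u)=G_\alpha/G_u.$$

A *gauge pair* has the form $(Px+P_0,\;Qu+Q_0)$, as in (3). Call $\alpha$ *hidden* if, for generic $\theta$, $N(\theta)$ contains a vector with $v=1$. If $\alpha$ is not hidden, then by Remark 1 there is generically no such vector.

**Theorem 2.** *Let $\sigma$ be nondegenerate. Assume $m_1\ge2$ if $L=1$, and all widths at least five if $L\ge2$. Then $\alpha$ is hidden if and only if $(\eta,\xi)$ is a gauge pair plus a linear combination of the pairs that Table 1 lists for the network and activation. If no row applies, only gauge pairs are hidden.*

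**Table 1.** Hidden laws. Activations are given up to $\sigma(t)\mapsto\kappa\sigma(at+b)$.

| Network | Activation | Pairs $(\eta,\xi)$ | Examples |
|---|---|---|---|
| $L=1$, no output bias | $e^{\pm t^2}$ | $(0,xu)$, $(0,x^2u)$ | $e^{-\alpha x}h(x)$, $e^{-\alpha x^2}h(x)$ |
| $L=1$, no output bias | $t^Je^t$, integer $J\ge1$ | $(0,xu)$ | $e^{-\alpha x}h(x)$ |
| $L=1$, no output bias | $(1+t^2)^pe^{q\arctan t}$ | $(x^2,-2pxu)$ | $(1-\alpha x)^{2p}\,h\big(\tfrac{x}{1-\alpha x}\big)$ |
| $L\ge2$, or output bias | arctangent type | $(x^2,0)$ | $h\big(\tfrac{x}{1-\alpha x}\big)$ |

The first three rows contain the normal, Erlang and Pearson type IV curves. The third includes the familiar Möbius invariance of the Cauchy family [23]. In the examples of the last column, $\alpha$ is hidden at every value.

**Proof.** *Sufficiency.* The first three rows satisfy, respectively,

$$\sigma'=\pm2t\sigma,\qquad t\sigma'=(t+J)\sigma,\qquad(1+t^2)\sigma'=(2pt+q)\sigma.\tag{11}$$

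Substituting $t=z=ax+b$ shows that each listed pair changes $\sigma(z)$ by an element of $V(z)$. The last row was treated in the proof of Theorem 1.

*Necessity.* Put $R=\mathbb R$ if $L\ge2$ or there is an output bias, and $R=0$ otherwise. We first show that, up to a gauge pair, $\xi=\ell(x)u$, that $\ell$ is constant if $R=\mathbb R$, and that

$$\ell\,\sigma(z)+a\eta\,\sigma'(z)\in R+V(z)\quad\text{for all }z=ax+b,\ a\ne0.\tag{12}$$

By Lemma 1(a), $V(z)$ is free over $\mathbb R$ whenever $a\ne0$. Inclusions in $R+V(z)$ therefore extend by continuity from a dense set of $z$.

*Step 1: deep networks.* For $L\ge2$, the proof of Theorem 1 used cases 1–3 only to pass from (9) to flatness at level zero. The rest of that proof applies to a dense set of weights with $\sup|h|<\rho$. It shows that $\xi$ is of gauge form and that (9) holds, which is (12).

*Step 2: shallow networks.* For $(z_1,\dots,z_m)$ in an open dense set,

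$$\eta h'+\xi(x,h)\in R+\sum_jV(z_j)$$

holds on an open set of small $(w,c)$. By analyticity, it holds for every Taylor coefficient in $(w,c)$ at zero. If a coefficient does not depend on $z_j$, Lemma 2(a) lets us omit $V(z_j)$ on the right.

Write $\xi=\sum_i\xi_i(x)u^i$. The constant term gives $\xi_0\in R$. If there is a bias, the coefficient of $c$ shows that $\xi_1$ is constant. The coefficient of $w_1$ gives (12), with $\ell=\xi_1$. For $i\ge2$, the coefficients of $w_1^i$ and $w_1^{i-1}w_2$ give

$$\xi_i\sigma(z_1)^i\in R+V(z_1),\qquad\xi_i\sigma(z_1)^{i-1}\sigma(z_2)\in R+V(z_1)+V(z_2).$$

Suppose that $\xi_i(x_0)\ne0$. In the first inclusion take $z_1=t=(x-x_0)/\varepsilon$ and let $\varepsilon\to0$. This gives

$$\sigma^i=\gamma_0+\gamma\sigma+\lambda\sigma'$$

with $\lambda$ affine. In the second inclusion, $\xi_i\sigma(z_1)^{i-1}$ is nonconstant for generic $z_1$. The last assertion of Lemma 2(b) then gives (4) with $\deg A\le1$ and $\deg B=1$.

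If $A=0$, then $\sigma=C/B$ has no pole and is a polynomial. Otherwise $A$ has no nonreal zero, so (4) continues $\sigma$ to an entire function. Eliminating $\sigma'$ shows that $\sigma$ is also algebraic, hence again a polynomial. This contradicts nondegeneracy. So $\xi_i=0$ for all $i\ge2$.

*Step 3: homogeneous parts.* Condition (12) is invariant under translations of $x$, as is the asserted list modulo gauge pairs. We may therefore expand at zero. The condition is also invariant under

$$(\eta(x),\ell(x))\mapsto(\varepsilon^{-1}\eta(\varepsilon x),\ \ell(\varepsilon x)).$$

Expanding in $\varepsilon$ shows that each Taylor component $(\beta_1x^{j+1},\beta_2x^j)$ of $(\eta,\ell)$ satisfies (12). Components with $j\le0$ are gauge.

For $j\ge1$, let $H_j$ be the space of such pairs satisfying (12), with $\beta_2=0$ required if $R=\mathbb R$. By translation invariance, differentiation maps $H_{j+1}$ injectively into $H_j$. If $H_1=0$, we are done. Assume $H_1\ne0$.

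*Step 4: the case $R=\mathbb R$.* Taking $z=x$ in (12) and using Lemma 1(b), we find that $\sigma$ is of arctangent type. A nonzero element of $H_2$ would make $(t^3+\lambda)\sigma'+\gamma\sigma$ constant, with $\lambda$ affine. This is impossible, since $\sigma$ is bounded and $t^2\sigma'$ has a nonzero limit at $+\infty$. We obtain the last row.

*Step 5: the case $R=0$.* Now (12) gives $\sigma'/\sigma=F_1/F_2$ in lowest terms, with $\deg F_1\le1$ and $\deg F_2\le2$. A real pole of this function must be simple, with a positive integer residue.

If $F_2$ had two real roots, $\sigma$ would be a polynomial. So $F_2$ is constant, linear, or quadratic without real roots. After normalization, the nondegenerate solutions are exactly those of (11), with $(p,q)\ne(0,0)$ in the third case.

For an element of $H_j$, condition (12) at $z=x$ reads

$$(\beta_2x^j+\gamma)F_2(x)+(\beta_1x^{j+1}+\lambda(x))F_1(x)=0,$$

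with $\lambda$ affine. In the first case of (11), comparing degrees gives $\beta_1=0$, and $\beta_2=0$ unless $j\le2$. In the second case it gives $\beta_1=0$, and $\beta_2=0$ unless $j=1$.

In the third case, the coefficient of $x^{j+2}$ gives $\beta_2=-2p\beta_1$. This determines $H_1$. For $j=2$, the coefficient of $x^3$ gives $q\beta_1=0$. The derivative of the pair lies in $H_1$, so also $\beta_2=-3p\beta_1$, and hence $p\beta_1=0$. Thus $H_2=0$, and all higher $H_j$ vanish. □

**Example 3 (The damping coefficient).** Model (1) has $(\eta,\xi)=(0,-xu)$. Among nondegenerate activations, at every width of at least two, $\alpha$ is hidden exactly for $e^{\pm t^2}$ and $t^Je^t$, up to normalization. The sigmoid conclusion of [1] therefore holds for whole networks. The Gaussian failure has two further remedies: add an output bias inside the damping factor, or use at least two hidden layers of width five or more.

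**Example 4 (A decay rate).** Loman and Baker [17] observe that $\alpha$ is unidentifiable in $\dot x=h(x)-\alpha x$ when $h$ is an arbitrary function. Suppose that the right-hand side is observed on an interval and that $h$ is a network as in Theorem 2. The pair $(0,-x)$ is not generated by gauge pairs and Table 1. Hence $\alpha$ is generically locally identifiable, for every nondegenerate activation.

## 6. Conclusion

We have determined which analytic activations allow wide finite networks to absorb nonaffine changes in a physical law. With one input and one hidden layer, they are the activations of Pearson type. With one input and more layers, they are the degenerate activations and those of arctangent type. With several functionally independent inputs, they are the degenerate activations alone. In the remaining cases, at widths of at least $2k+3n$, the linear equations (3) give the generic null space and the number of constraints needed to remove it.

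Two problems remain.

- *Conditioning.* Wide networks approximate changes that they cannot reproduce exactly. Our results assume that the finite model is correctly specified, and give no lower bound on the Fisher information. Its rate of decay with width would determine how much data an estimate needs.
- *Global identifiability.* Remark 2 exhibits a discrete exchange between the physical part and a neuron. It is natural to ask which other discrete ambiguities persist at large widths.
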